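\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[boxed]{algorithm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\LPN}{\mathrm{LPN}}
\newenvironment{proofof}[1]{\noindent\textbf{Proof of {#1}:}}{\qed\medskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\begin{document}
\title{Tight Bounds on Learning DNF and Formulas of Parities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a seed lemma for DNF formulas whose literals are parities. It yields an algorithm that learns polynomial-size DNF of parities, and depth-3 arithmetic circuits over $\F$, from equivalence queries in time $2^{\tilde O(\sqrt n)}$. The best earlier bound for DNF of parities was $2^{O(n/\log n)}$, in the PAC model. Our exponent for this class is optimal up to a logarithmic factor, unless the known algorithms for low-noise Learning Parity with Noise (LPN) can be improved. We also construct De Morgan formulas that have no small seeds, and use them to answer a question of Kabanets, Koroth, Lu, Myrisiotis and Oliveira. If LPN is subexponentially hard, then size-$s$ formulas of parities cannot be learned in time $2^{\tilde O(\sqrt s)}$, or even in time $n^{O(s^{0.99})}$.
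\end{abstract}

\section{Introduction}

The fastest distribution-free algorithms for learning Boolean formulas rely on low-degree real polynomials. In this way, DNF formulas of polynomial size can be learned in time $2^{\tilde O(n^{1/3})}$~\cite{KS04}, and De Morgan formulas of size $s$ in time $n^{O(\sqrt s)}$~\cite{Rei11}. The method fails if the leaves of the formula are parities, since a single parity can have threshold degree $n$. A single parity is nevertheless easy to learn, by Gaussian elimination.

Kabanets et al.~\cite{KKLMO20} showed that formulas of parities of size $n^{2-\Omega(1)}$ can be PAC-learned in time $2^{O(n/\log n)}$, by boosting the agnostic parity learner of Kalai, Mansour and Verbin~\cite{KMV08}. Their algorithm is no faster on smaller formulas, and they asked whether size-$s$ formulas of parities can be learned in time $2^{\tilde O(\sqrt s)}$. The complexity was undetermined even at depth two. A DNF of parities is a union of affine subspaces of $\F^n$. If it has polynomially many terms, then under any distribution it is correlated with some parity (cf.~\cite{Jac97}), so the same method learns it in time $2^{O(n/\log n)}$. We know of no better earlier bound, and of no earlier $2^{o(n)}$-time algorithm in Angluin's equivalence query (EQ) model.

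In this paper, we give nearly matching upper and lower bounds for both problems. Our main algorithm EQ-learns $s$-term DNF of parities in deterministic time $2^{O(\sqrt{n\log s}\log n)}$. Within the same bound, it learns the Boolean functions computed by depth-3 arithmetic ($\Sigma\Pi\Sigma$) circuits over $\F$ of top fan-in $s$. For that class, with $s=\poly(n)$, we know of no earlier $2^{o(n)}$-time algorithm in either model. Time $2^{\tilde O(\sqrt n)}$ was known for the depth-2 case of sparse polynomials~\cite{HS07}. Our hypotheses are circuits, so the algorithm is not proper.

The algorithm is based on the {\em seeds} of Hellerstein, Kletenik, Sellie and Servedio~\cite{HKSS12}. They showed that for every sample of an ordinary DNF, some conjunction of $O(\sqrt{n\log s})$ literals isolates a part of the sample that is easy to classify. A learner can remove that part and repeat. Two steps of their argument fail for parities. Their proof repeatedly fixes a literal that occurs in many long terms, whereas long terms of parities need not share any equation. Their algorithms enumerate all candidate seeds, whereas there are already $2^n$ single parities.

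We address both problems by letting a seed be a low-degree polynomial over $\F$. Such seeds can be found by linear algebra. To prove that they exist, we shorten each term as in Razborov's approximation method~\cite{Raz87}, but we measure the set of errors by its rank (its Hilbert function) instead of its cardinality. We show that each added equation lowers this rank by a definite factor, whatever the sample.

Hilbert functions were used for circuit lower bounds by Smolensky~\cite{Smo93}. For total functions, our seeds are the annihilators of algebraic cryptanalysis~\cite{CM03,BR17}. The closest argument we know is due to Braun~\cite{Bra26}, in proof complexity. He counts dimensions to obtain a nonzero polynomial of roughly square-root degree that vanishes on many subspaces of high codimension. That alone does not give a learner, because the polynomial may vanish on the whole sample.

We also give a PAC algorithm that tolerates arbitrary changes of labels from 0 to 1. This is positive reliable learning~\cite{KKM12}, for which a $2^{\tilde O(\sqrt n)}$ bound was known for ordinary DNF~\cite{KT14}. Both of our algorithms allow terms made of degree-$k$ equations, and then have exponent $O(n^{k/(k+1)}(\log s)^{1/(k+1)}\log n)$ for $s\ge n$ and constant error and confidence. For disjunctions of $k$-CNFs without parities, similar bounds follow from real approximations~\cite{She20,CFPS26}.

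Our lower bounds apply to PAC learning with arbitrary hypotheses, and they are conditional on the hardness of LPN. If LPN with dimension $m$ and polynomially small noise rate $\eta$ needs time $2^{\Omega(\eta m)}$, then DNF of parities needs time $2^{\Omega(\sqrt{n\log s})}$, for $n^2\le s\le 2^{n^{1-\Omega(1)}}$. For every constant $k$, our upper and lower bounds in this range are within a factor $O(\log n)$ in the exponent.

Finally, we answer the question of Kabanets et al.\ in the negative. We construct De Morgan formulas of size $T^{1+o(1)}$ that decode a bit sent over a channel with feedback and fewer than $T$ errors. These formulas have no seed of degree less than $T$. We deduce that if constant-noise LPN needs time $2^{m^{\Omega(1)}}$, then size-$s$ formulas of parities cannot be learned in time $n^{O(s^c)}$ for any $c<1$. Gaussian elimination achieves $c=1$. The earlier evidence of hardness noted in~\cite{KKLMO20} applied to size $n^{2.8}$, and used a conjecture of Boneh et al.~\cite{BIPSW18}.

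\section{Preliminaries}

We identify $\{0,1\}$ with $\F$. All polynomials are multilinear polynomials over $\F$. We write $|x|$ for the Hamming weight of $x$, and $\log$ has base 2.

A {\em $k$-term} is a conjunction of any number of equations $q(x)=0$, each of degree at most $k$. An {\em $(s,k)$-circuit} is an expression
\[
\bigvee_j\ \bigoplus_{i\in I_j}t_i ,
\]
where $t_1,\dots,t_s$ are $k$-terms and the $I_j$ are any subsets of $\{1,\dots,s\}$. We assume $s\ge2$ and $k\ge1$. A {\em DNF of parities} is the case where $k=1$ and each $I_j$ is a singleton. A $\Sigma\Pi\Sigma$ circuit over $\F$, viewed as a function on $\{0,1\}^n$, is the case where $k=1$ and there is only one $I_j$.

A {\em De Morgan formula} has binary AND and OR gates, and literals at its leaves. Its size is its number of leaves. In a {\em formula of parities}, each leaf is a parity or a negated parity.

If $f$ is a partial Boolean function with domain $S\subseteq\{0,1\}^n$, then $S^+=f^{-1}(1)$ is its set of positive examples and $S^-=f^{-1}(0)$ is its set of negative examples. A polynomial $p$ {\em covers} $x$ if $p(x)=1$.

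Let $\nu_d(x)$ be the vector of values at $x$ of all monomials of degree at most $d$, including the constant 1. The {\em rank} $\rk_d(S)$ is the dimension of the span of $\{\nu_d(x):x\in S\}$. Equivalently, it is the dimension of the space of functions on $S$ computed by polynomials of degree at most $d$. Rank is monotone and subadditive, is at most $|S|$, and is zero only for $S=\emptyset$.

The {\em closure} $\cl_d(S)$ is the set of $x$ for which $\nu_d(x)$ lies in this span. Equivalently, it is the set of common zeros of the polynomials of degree at most $d$ that vanish on $S$. Closure is monotone and idempotent, and $\cl_d(\emptyset)=\emptyset$. For $d\le D$ we have $S\subseteq\cl_D(S)\subseteq\cl_d(S)$, and $\rk_d$ takes the same value on all three sets. Rank and membership in a closure can be computed by Gaussian elimination.

The next inequality follows from standard properties of Hilbert functions (cf.~\cite{NW15}). Appendix~\ref{app:shadow} contains a proof.

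\begin{fact}\label{fact:shadow}
For all $S\subseteq\{0,1\}^n$ and $1\le d\le n$, we have $\rk_{d-1}(S)\ge\frac{d}{n+1}\rk_d(S)$.
\end{fact}

The learning models and the problem $\LPN(m,\eta)$ are defined in Appendix~\ref{app:models}.

\section{Seeds}

\begin{definition}
A {\em positive seed} of a partial Boolean function $f$ is a polynomial that covers at least one positive example of $f$ and no negative example. A {\em negative seed} is defined symmetrically.
\end{definition}

Given $n,s,k$ and $0<\gamma\le1/2$, define
\begin{equation}\label{eq:params}
\Delta=\Bigl(2k(n+1)^k\ln\frac s\gamma\Bigr)^{\frac1{k+1}},\qquad
d=\lceil\Delta\rceil+k-1,\qquad
D=\lfloor2\Delta\rfloor+2k,\qquad
B=\sum_{j\le D}\binom nj .
\end{equation}
If $\Delta\le n+1$, then $2k\ln(s/\gamma)\le n+1$, and so $\Delta\ge2k\ln(s/\gamma)\ge k$. Hence in all cases
\[
\min(D,n)\le4\Delta=O\bigl(n^{k/(k+1)}(\log(s/\gamma))^{1/(k+1)}\bigr),
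\]
with an absolute implied constant.

\begin{lemma}\label{lem:seed}
{\bf (Seed lemma for $(s,k)$-circuits)}
Let $f$ be a partial function with domain $S$ that is consistent with an $(s,k)$-circuit. Then either $f$ has a positive seed of degree at most $D$, or
\[
\rk_d(S^+)\le\gamma\rk_d(S).
\]
In the second case, if $S\ne\emptyset$, then $f$ has a negative seed of degree at most $d$.
\end{lemma}

The main step is to shorten a single term.

\begin{lemma}\label{lem:short}
Let $t$ be a $k$-term and let $S\subseteq\{0,1\}^n$. Let $d$ be any integer with $k\le d\le n$, and let $\alpha=\bigl(\frac{d-k+1}{n+1}\bigr)^k$. For every integer $w\ge0$, there is a polynomial $\tilde t$ of degree at most $kw$ such that the set $E=\{x\in S:\tilde t(x)\ne t(x)\}$ satisfies
\[
\rk_d(E)\le(1-\alpha/2)^w\rk_d(S).
\]
\end{lemma}

\begin{proof}
Let $V$ be the linear span of the polynomials in the equations of $t$. We choose $q_1,\dots,q_w\in V$ one at a time, and set $\tilde t=\prod_j(1+q_j)$. Let
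\[
E_j=\{x\in S: t(x)=0\text{ and }q_1(x)=\dots=q_j(x)=0\}.
\]
Since $t(x)=1$ implies $\tilde t(x)=1$, we have $E=E_w$. It suffices to choose each $q_j$ so that $\rk_d(E_j)\le(1-\alpha/2)\rk_d(E_{j-1})$.

Let $Y\subseteq E_{j-1}$ consist of $\rk_{d-k}(E_{j-1})$ points whose vectors $\nu_{d-k}$ are independent. Each point of $Y$ violates an equation of $t$, so a uniformly random element of $V$ covers it with probability $1/2$. Choose $q_j\in V$ covering at least half of $Y$. The points of $E_{j-1}$ covered by $q_j$ are those of $E_{j-1}\setminus E_j$. Applying Fact~\ref{fact:shadow} $k$ times, we get
\[
\rk_{d-k}(E_{j-1}\setminus E_j)\ \ge\ \tfrac12\rk_{d-k}(E_{j-1})\ \ge\ \tfrac\alpha2\rk_d(E_{j-1}).
\]

Now consider the linear map that restricts functions of degree at most $d$ from $E_{j-1}$ to $E_j$. Its kernel has dimension $\rk_d(E_{j-1})-\rk_d(E_j)$. The kernel contains $q_jp$ for every $p$ of degree at most $d-k$. Such a product is zero on $E_{j-1}$ exactly when $p$ is zero on $E_{j-1}\setminus E_j$. These products therefore form a subspace of dimension $\rk_{d-k}(E_{j-1}\setminus E_j)$. Thus $\rk_d(E_{j-1})-\rk_d(E_j)\ge\frac\alpha2\rk_d(E_{j-1})$.
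\end{proof}

\begin{proofof}{Lemma~\ref{lem:seed}}
If $D\ge n$, then either $S^+=\emptyset$ or the indicator of a positive example is the required seed. So assume $D<n$, which gives $k\le d<n$.

Apply Lemma~\ref{lem:short} to each term $t_i$ of the circuit, with $w=\lceil\Delta/k\rceil$. By~\eqref{eq:params},
\[
\frac{\alpha w}2\ \ge\ \frac{\Delta^{k+1}}{2k(n+1)^k}\ =\ \ln\frac s\gamma .
\]
Hence each of the $s$ error sets has rank at most $(\gamma/s)\rk_d(S)$. Their union $E$ has $\rk_d(E)\le\gamma\rk_d(S)$.

If $S^+\subseteq\cl_d(E)$, then $\rk_d(S^+)\le\gamma\rk_d(S)$. Otherwise, some polynomial $p$ of degree at most $d$ vanishes on $E$ and covers a point $a\in S^+$. Choose $j$ with $\bigoplus_{i\in I_j}t_i(a)=1$, and let
\[
P=p\cdot\sum_{i\in I_j}\tilde t_i .
\]
Since $p$ vanishes on $E$, the polynomial $P$ agrees with $p\cdot\sum_{i\in I_j}t_i$ everywhere on $S$. So $P$ covers $a$ and covers no negative example. Its degree is at most $d+kw<2\Delta+2k$, and hence at most $D$.

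For the last statement, suppose $S\ne\emptyset$ and $\rk_d(S^+)\le\gamma\rk_d(S)$. Then some point of $S$ lies outside $\cl_d(S^+)$. A polynomial of degree at most $d$ that covers this point and vanishes on $S^+$ is a negative seed.
\end{proofof}

For constant $k$ and $\gamma$, and $n^2\le s\le2^{n/2}$, the degree bound is tight up to a constant factor. This follows from Lemmas~\ref{lem:noseed} and~\ref{lem:gap} below.

\section{PAC-learning (with one-sided noise) using seeds}

Let $\mathcal D$ be a distribution on labeled examples $(x,y)$, and let $f$ be an $(s,k)$-circuit with $\Pr[f(x)=1,\,y=0]=0$. The labels are unconstrained where $f(x)=0$. Ordinary PAC learning is the case $y=f(x)$.

\begin{theorem}\label{thm:pac}
Let $0<\epsilon,\delta<1$, and define $B$ by~\eqref{eq:params} with $\gamma=\epsilon\delta/(4n+4)$. There is an algorithm that runs in time $\poly(n,B,1/\gamma)$ and, with probability at least $1-\delta$, outputs $h$ such that
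\[
\Pr_{\mathcal D}[h(x)=1,\,y=0]+\Pr_{\mathcal D}[h(x)=0,\,f(x)=1]\le\epsilon .
\]
\end{theorem}

The algorithm keeps a set $U_j$ of unclassified points, represented as an intersection of closures. It alternately removes the points covered by apparent positive seeds and by apparent negative seeds. Let $U_0=\{0,1\}^n$ and $M=\lceil B/\gamma\rceil$. Stage $j$, for $j=0,\dots,n$, has two steps.
\begin{enumerate}
\item Draw $M$ examples, and let $N_j$ be the set of those that lie in $U_j$ and have label 0. Let $C_j=U_j\cap\cl_D(N_j)$ and $r_j=\rk_d(N_j)$. Set $h=1$ on $U_j\setminus C_j$.
\item Draw $M$ more examples and ignore their labels. Let $W_j$ consist of the first $\lfloor r_j/2\rfloor$ that lie in $C_j$, or of all that lie in $C_j$ if there are fewer. Let $U_{j+1}=C_j\cap\cl_d(W_j)$. Set $h=0$ on $C_j\setminus U_{j+1}$.
\end{enumerate}

\begin{proofof}{Theorem~\ref{thm:pac}}
We have $r_0\le2^n$ and $r_{j+1}\le\rk_d(W_j)\le r_j/2$. So $r_n\le1$, the sets $W_n$ and $U_{n+1}$ are empty, and $h$ is defined everywhere. Computing and evaluating $h$ requires only Gaussian elimination on vectors of length at most $B$.

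We use a standard observation. If $\ell+1$ i.i.d.\ random vectors lie in a space of dimension $r$, then the last is outside the span of the others with probability at most $r/(\ell+1)$. This holds by symmetry, since at most $r$ of the vectors can each be outside the span of the others.

For Step 1, condition on $U_j$. Map an example to $\nu_D(x)$ if $x\in U_j$ and $y=0$, and to zero otherwise. By the observation, the expected value of $\Pr[x\in U_j\setminus C_j,\,y=0]$ is at most $B/(M+1)\le\gamma$.

For Step 2, condition on $N_j$ as well. All points of $N_j$ are negative examples of $f$, and $N_j\subseteq C_j\subseteq\cl_D(N_j)$. Hence the restriction of $f$ to $C_j$ has no positive seed of degree at most $D$. Lemma~\ref{lem:seed} gives $\rk_d(C_j\cap f^{-1}(1))\le\gamma\rk_d(C_j)=\gamma r_j$.

Let $\theta=\Pr[x\in C_j]$, and let $\mu$ be the number of new examples in $C_j$. Given $\mu$, the points of $W_j$ are independent draws conditioned on $C_j$. Map $x$ to $\nu_d(x)$ if $f(x)=1$, and to zero otherwise. By the observation, the expected value of $\Pr[x\in C_j\setminus U_{j+1},\,f(x)=1]$, given $\mu$, is at most
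\[
\frac{\theta\gamma r_j}{\min(\mu,\lfloor r_j/2\rfloor)+1}\ \le\ 2\gamma+\frac{\theta B}{\mu+1}.
\]
Since $\mu$ is binomial with parameters $M$ and $\theta$, we have $\mathbb E[\theta/(\mu+1)]\le1/(M+1)$. So Step 2 contributes at most $3\gamma$ in expectation.

The total expected error is at most $4\gamma(n+1)=\epsilon\delta$, and Markov's inequality completes the proof.
\end{proofof}

\section{EQ-learning DNF of parities using seeds}

Let the target $f$ be an $(s,k)$-circuit, and take $\gamma=1/2$ in~\eqref{eq:params}. We first show that $f$ is a nested difference of $O(n)$ closures. We then learn this representation by the method of Helmbold, Sloan and Warmuth~\cite{HSW90}.

Let $b_i=0$ for odd $i$ and $b_i=1$ for even $i$. Define
\[
K_0=\{0,1\}^n,\qquad K_i=\cl_D\bigl(K_{i-1}\cap f^{-1}(b_i)\bigr).
\]
Since $K_{i-1}$ equals its own closure, $K_i\subseteq K_{i-1}$. For odd $i$, we obtain $K_i$ by deleting every point covered by a positive seed, of degree at most $D$, of $f$ restricted to $K_{i-1}$. For even $i$, we do the same with negative seeds.

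Let $i$ be odd. The set $K_i$ is the closure of a set of negative examples, so $f$ restricted to $K_i$ has no positive seed of degree at most $D$. By Lemma~\ref{lem:seed},
\[
\rk_d(K_{i+1})=\rk_d\bigl(K_i\cap f^{-1}(1)\bigr)\le\tfrac12\rk_d(K_i)\le\tfrac12\rk_d(K_{i-1}).
\]
Since $\rk_d(K_0)\le2^n$, it follows that $K_{2n+2}=\emptyset$.

Algorithm~\ref{alg:eq} approximates each $K_i$ from inside, by the closure of a set $A_i$ of counterexamples.

\begin{algorithm}[ht]
\caption{Learning an $(s,k)$-circuit from equivalence queries}\label{alg:eq}
\begin{algorithmic}
\STATE Set $A_1,\dots,A_{2n+2}$ to $\emptyset$.
\LOOP
\STATE Let $h(x)=1-b_{i(x)}$, where $i(x)$ is the least $i$ such that $x\notin\cl_D(A_i)$.
\STATE Submit $h$ to the oracle. If $h$ is correct, \textbf{return} $h$.
\STATE Otherwise add the counterexample $a$ to $A_{i(a)}$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The algorithm maintains the invariant that $A_i\subseteq K_i$ for all $i$. The invariant implies $A_{2n+2}=\emptyset$, so $i(x)$ is always defined. Suppose it holds when a counterexample $a$ arrives, and let $i=i(a)$. Then $f(a)=b_i$. Also $a\in K_{i-1}$, because either $i=1$ or $a\in\cl_D(A_{i-1})\subseteq K_{i-1}$. Hence $a\in K_i$, and the invariant is preserved.

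Each counterexample increases $\rk_D(A_i)$ for some $i\le2n+1$, and this rank never exceeds $B$. So there are at most $(2n+1)B$ counterexamples. Each hypothesis can be built and evaluated in time $\poly(n,B)$. This establishes our main upper bound.

\begin{theorem}\label{thm:eq}
A deterministic algorithm EQ-learns $(s,k)$-circuits in time
\[
\poly(n,B)=2^{O(n^{k/(k+1)}(\log s)^{1/(k+1)}\log n)}.
\]
In particular, $s$-term DNF of parities, and $\Sigma\Pi\Sigma$ circuits over $\F$ of top fan-in $s$, can be EQ-learned in time $2^{O(\sqrt{n\log s}\log n)}$.
\end{theorem}

Since $B=2^{o(n)}$ when $D=o(n)$, the running time remains $2^{o(n)}$ for constant $k$ and all $s=2^{o(n)}$. It is also $2^{o(n)}$ for $s=\poly(n)$ and $k=o(\log n)$.

\section{A matching lower bound for learning DNF of parities}

For polynomially small $\eta$, the best known algorithms for $\LPN(m,\eta)$ take time $2^{\Theta(\eta m)}\poly(m)$; see~\cite{Ale03,EKM17}. We show that a substantial improvement of Theorem~\ref{thm:eq} would improve on them.

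\begin{theorem}\label{thm:dnflb}
Fix $k\ge1$. Let $m^2\le s\le e^m$, and suppose that
\[
\ell=\Bigl\lfloor\tfrac1{4k}(m^k\ln s)^{1/(k+1)}\Bigr\rfloor\ge1 .
\]
If disjunctions of $s$ $k$-terms over $n=2m$ variables can be PAC-learned in time $t\le e^{\ell/6}/40$, then $\LPN(m,\ell/(2m))$ can be solved in time $t\cdot\poly(m)$.
\end{theorem}

Thus if LPN at this noise rate needs time $2^{\Omega(\eta m)}$, learning needs time $2^{\Omega(\ell)}$. For $k=1$ this is $2^{\Omega(\sqrt{n\log s})}$.

Both of our lower bounds use functions that decode one bit sent over a noisy channel with feedback, in the model of Berlekamp~\cite{Ber64}.

\begin{definition}
A {\em sender} for a Boolean function $g$ consists of an ordering $v_1,\dots,v_N$ of its variables and two maps $\sigma_0,\sigma_1$ from bit strings to bits. A message $y\in\{0,1\}$ and an error vector $e\in\{0,1\}^N$ determine an assignment $v$ by
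\begin{equation}\label{eq:send}
v_j=\sigma_y(v_1,\dots,v_{j-1})+e_j .
\end{equation}
We say that the sender {\em proposes} the value $\sigma_y(v_1,\dots,v_{j-1})$ for $v_j$. The function $g$ is {\em $(T_0,T_1)$-steerable} if it has a sender for which $g(v)=y$ whenever $|e|<T_y$.
\end{definition}

Steerability rules out small seeds.

\begin{lemma}\label{lem:noseed}
A $(T,T)$-steerable function $g$ has no seed of degree less than $T$.
\end{lemma}

\begin{proof}
Let $p\ne0$ have degree less than $T$, and let $y\in\{0,1\}$. We set the variables in order, keeping the restriction of $p$ nonzero. Suppose $\sigma_y$ proposes $c$ for $v_j$. We accept $c$ unless this makes $p$ identically zero. In that case $p=(v_j+c)p'$, where $p'$ does not involve $v_j$. We then set $e_j=1$, which leaves the nonzero polynomial $p'$, of smaller degree. We make fewer than $T$ errors, so the final assignment has $p(v)=1$ and $g(v)=y$. Thus $p$ covers examples with both labels.
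\end{proof}

It also gives hard learning problems. For an $N\times m$ matrix $Z$ over $\F$, let
\[
g_Z(a,u)=g(u+Za),\qquad a\in\F^m,\ u\in\F^N .
\]
This function is obtained from $g$ by replacing each variable with a parity. The proof of the next lemma follows the encryption-based approach of Kearns and Valiant~\cite{KV94}, with a standard hybrid argument. LPN with history-dependent noise was studied in~\cite{GMR24}. Our case is simpler, because each coordinate has its own secret.

\begin{lemma}\label{lem:reduce}
Let $g$ be a function of $N$ variables with a sender computable in time $\poly(m,N)$. Suppose that for both messages $y$ we have $\Pr[g(v)\ne y]\le\tau$ when the $e_j$ are independent and equal 1 with probability $\eta$. If the functions $g_Z$ can be PAC-learned in time $t\le1/(40\tau)$, then $\LPN(m,\eta)$ can be solved in time $t\cdot\poly(m,N)$.
\end{lemma}

\begin{proof}
For $0\le i\le N$, define experiment $i$ as follows. Choose $Z$ uniformly, with rows $z_1,\dots,z_N$. To generate an example, choose $y$ and $a$ uniformly, draw fresh errors $e$, and compute $v$ by~\eqref{eq:send}. Let $u_j=\langle z_j,a\rangle+v_j$ for $j\le i$, and let $u_j$ be an independent uniform bit for $j>i$. The example is $(a,u)$, with label $y$. Run the learner on such examples, and evaluate its hypothesis on one more. If either computation exceeds $t$ steps or fails, predict 0. Let $p_i$ be the probability that the prediction equals the label.

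In experiment 0, the point $(a,u)$ is independent of $y$, so $p_0=1/2$.

In experiment $N$, we have $g_Z(a,u)=g(v)$, and for fixed $Z$ the examples are i.i.d. If they were labeled by $g_Z$, the prediction would be correct with probability at least $(9/10)^2$. At most $t+1$ examples are used, so the two labelings differ with probability at most $(t+1)\tau\le1/20$. Hence $p_N\ge3/4$.

Our distinguisher chooses $i\in\{1,\dots,N\}$ and $z_1,\dots,z_{i-1}$ uniformly. It turns each of its samples $(a,\beta)$ into an example. To do so, it chooses $y$ uniformly and generates $v_j$ and $u_j$ for $j<i$ as above. It sets
\[
u_i=\beta+\sigma_y(v_1,\dots,v_{i-1}),
\]
and chooses the later $u_j$ uniformly. It never needs to know $v_i$. It runs the learner on these examples, and accepts if the final prediction is correct.

If $\beta=\langle z,a\rangle+e_i$, this is experiment $i$ with $z_i=z$. If $\beta$ is uniform, it is experiment $i-1$. The advantage is therefore $(p_N-p_0)/N\ge1/(4N)$. It can be amplified by $O(N^2)$ repetitions, as in Appendix~\ref{app:models}.
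\end{proof}

As an example, the monotone DNF with $\sqrt m$ disjoint terms of size $\sqrt m$ is $(\sqrt m,\sqrt m)$-steerable, by the sender that always proposes $y$. This is the formula used in~\cite{HKSS12} to show that the original seed lemma is nearly tight. A random construction, given in Appendix~\ref{app:gap}, yields the right dependence on $s$ and $k$.

\begin{lemma}\label{lem:gap}
Let $k,m,s,\ell$ be as in Theorem~\ref{thm:dnflb}. There is a disjunction $g$ of $s$ $k$-terms over $m$ variables such that $g(v)=1$ if $|v|\le\ell$, and $g(v)=0$ if $|v|\ge m-\ell$.
\end{lemma}

\begin{proofof}{Theorem~\ref{thm:dnflb}}
The function $g$ of Lemma~\ref{lem:gap} is $(\ell+1,\ell+1)$-steerable, by the sender that always proposes $1-y$. For $\eta=\ell/(2m)$, the expected number of errors is $\ell/2$. By the Chernoff bound, $\Pr[|e|>\ell]\le e^{-\ell/6}$. Substituting parities for variables does not increase degree, so each $g_Z$ is a disjunction of $s$ $k$-terms over $2m$ variables. Apply Lemma~\ref{lem:reduce} with $N=m$ and $\tau=e^{-\ell/6}$. The reduction uses only the sender, so it does not need to construct $g$.
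\end{proofof}

\section{Parities make small De Morgan formulas hard to learn}

A size-$s$ formula of parities is a polynomial of degree at most $s$, so Gaussian elimination learns it in time $n^{O(s)}$. We show that this is nearly the best possible.

\begin{theorem}\label{thm:formula}
Fix constants $0<c<1$ and $0<\eta<1/2$.
\begin{enumerate}
\item If size-$s$ formulas of parities over $n$ variables can be PAC-learned in time $2^{s^c(\log n)^{O(1)}}$, then for every $\kappa>0$, $\LPN(m,\eta)$ can be solved in time $2^{O(m^\kappa)}$.
\item If size-$n$ formulas of parities over $n$ variables can be PAC-learned in time $2^{O(n^c)}$, then $\LPN(m,\eta)$ can be solved in time $2^{O(m^c)}$.
\end{enumerate}
\end{theorem}

The best known running time for constant-noise LPN is $2^{O(m/\log m)}$~\cite{BKW03}. If time $2^{m^{1-o(1)}}$ is necessary, then Part 2 shows that the algorithm of~\cite{KKLMO20} is nearly optimal already for formulas of linear size.

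The read-once DNF above needs size $T^2$ to be $(T,T)$-steerable, which is too large to rule out time $2^{\tilde O(\sqrt s)}$. We obtain much smaller formulas by using the feedback.

\begin{lemma}\label{lem:small}
For every $T\ge2$, there is a $(T,T)$-steerable De Morgan formula of size $T\cdot2^{O((\log T)^{2/3})}$ whose sender is computable in time $\poly(T)$.
\end{lemma}

The sender transmits several copies of the message, sees which ones were corrupted, and then sends pointers that cancel them. Pointers are a known device in coding with feedback; see e.g.~\cite{BEGY18}. Protecting the pointers is another instance of the problem we are trying to solve. The recursion gains because a pointer can only cancel a 1, so pointers need protection only when the message is 0.

\begin{lemma}\label{lem:step}
Let $b=2^\lambda$ for an integer $\lambda\ge1$. Let $G$ be a $(T_0,T_1)$-steerable formula of size $L$, and let $H$ be a $(bT_0,bT_0)$-steerable formula of size $L'$. Then there is a $(bT_0,bT_1)$-steerable formula of size $2bL+2b^2(\lambda+1)L'$.
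\end{lemma}

\begin{proof}
Take $2b$ copies $G^{(j)}$ of $G$, indexed by $j\in\{0,1\}^{\lambda+1}$, followed in the variable order by $b(\lambda+1)$ copies of $H$. All copies have disjoint variables. Group the values of the copies of $H$ into $b$ strings $\pi_1,\dots,\pi_b\in\{0,1\}^{\lambda+1}$, called pointers. Define
\[
F=\bigvee_{j\in\{0,1\}^{\lambda+1}}\Bigl(G^{(j)}\wedge\bigwedge_{i=1}^b[\pi_i\ne j]\Bigr).
\]
Each test $[\pi_i\ne j]$ is an OR of the $\lambda+1$ bits of $\pi_i$, some of them negated. Negation does not change formula size, so $F$ has the stated size.

To send 0, the sender first sends 0 through every $G^{(j)}$. Suppose there are fewer than $bT_0$ errors in all. A copy that evaluates to 1 has at least $T_0$ errors, so there are fewer than $b$ such copies. The sender chooses pointers that include all of their indices, and sends the pointers bit by bit through the copies of $H$. Each of these copies has fewer than $bT_0$ errors, so the pointers arrive correctly. Hence $F=0$.

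To send 1, the sender sends 1 through every $G^{(j)}$, and proposes 0 for all later variables. Suppose there are fewer than $bT_1$ errors. Then fewer than $b$ of the $G^{(j)}$ evaluate to 0, so more than $b$ evaluate to 1. Whatever values the $b$ pointers take, they miss one of these. Hence $F=1$.
\end{proof}

\begin{proofof}{Lemma~\ref{lem:small}}
First note that an AND of $R$ disjoint copies of a $(T_0,T_1)$-steerable formula is $(RT_0,T_1)$-steerable. The sender sends $y$ through every copy. With fewer than $RT_0$ errors, some copy has fewer than $T_0$. With fewer than $T_1$ errors, every copy has fewer than $T_1$.

Let $\lambda=\lceil(\log T)^{1/3}\rceil$, $b=2^\lambda$ and $r=2\lambda+1$. By induction on $i\ge0$, we construct a $(b^i,b^{i+r})$-steerable formula $G_i$ of size
\[
L_i\le b^{2r}(4b)^i .
\]
For $i<r$, let $G_i$ be an AND of $b^i$ disjoint ORs of $b^{i+r}$ variables each. Its sender always proposes $y$. Its size is $b^{2i+r}\le b^{2r+i}$.

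For $i\ge r$, let $H$ be the AND of $b^r$ disjoint copies of $G_{i-r}$. Then $H$ is $(b^i,b^i)$-steerable. Obtain $G_i$ by applying Lemma~\ref{lem:step} to $G_{i-1}$ and $H$. Since $4^r=4b^4$ and $\lambda+1\le b^2$,
\[
L_i=2bL_{i-1}+2b^{r+2}(\lambda+1)L_{i-r}
\le b^{2r}(4b)^i\Bigl(\frac12+\frac{2b^2(\lambda+1)}{4^r}\Bigr)
\le b^{2r}(4b)^i .
\]

Take $i=\lceil(\log T)/\lambda\rceil$. Then $G_i$ is $(T,T)$-steerable, and
\[
L_i\le b^{2r}\cdot4^i\cdot bT=T\cdot2^{O(\lambda^2+(\log T)/\lambda)}=T\cdot2^{O((\log T)^{2/3})}.
\]
The sender follows this explicit recursion, and it only has to evaluate completed subformulas and list their indices. (If more than $b$ indices need to be listed, it lists the first $b$.) So it runs in time $\poly(T)$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:formula}}
Take the formula of Lemma~\ref{lem:small}, and let $N_0\le T^{1+o(1)}$ be its number of variables. Replace each variable by the majority of $\rho$ new variables. The sender repeats each proposal $\rho$ times, and treats the majority as the received value. For a suitable odd $\rho=O(\log N_0)$, each majority is wrong with probability at most $1/(2N_0)$ at noise rate $\eta$. These events are independent, since they depend on disjoint sets of error bits. So at least $T$ of them occur with probability at most $\binom{N_0}{T}(2N_0)^{-T}\le2^{-T}$.

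Majority on $\rho$ bits has De Morgan formulas of size $\poly(\rho)$~\cite{Val84b}. We thus get a formula $g$ of size $s\le T^{1+o(1)}$, on $N\le s$ variables, whose sender fails with probability at most $\tau=2^{-T}$. Each $g_Z$ is a size-$s$ formula of parities over $n=m+N$ variables.

For Part 1, we may assume $\kappa<1$. Let $T=\lceil m^\kappa\rceil$. For large $m$ we have $n\le2m$, and the learner runs in time $t\le2^{T^{c+o(1)}}\le1/(40\tau)$. Lemma~\ref{lem:reduce} then solves $\LPN(m,\eta)$ in time $t\cdot\poly(m)=2^{O(m^\kappa)}$.

For Part 2, let $T=\lceil m^{(1+c)/2}\rceil$. For large $m$ we have $s\le m\le n\le2m$, so the learner applies to $g_Z$. It runs in time $t=2^{O(m^c)}\le1/(40\tau)$. Lemma~\ref{lem:reduce} then solves $\LPN(m,\eta)$ in time $2^{O(m^c)}$.
\end{proofof}

\begin{thebibliography}{99}\small
\bibitem{Ale03} M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.
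\bibitem{Ang88} D. Angluin. Queries and concept learning. {\em Machine Learning} 2, 1988.
\bibitem{Ber64} E. Berlekamp. {\em Block coding with noiseless feedback}. PhD thesis, MIT, 1964.
\bibitem{BKW03} A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. {\em J. ACM} 50, 2003.
\bibitem{BR17} A. Bogdanov and A. Rosen. Pseudorandom functions: three decades later. In {\em Tutorials on the Foundations of Cryptography}, 2017.
\bibitem{BIPSW18} D. Boneh, Y. Ishai, A. Passel\`egue, A. Sahai and D. Wu. Exploring crypto dark matter. TCC, 2018.
\bibitem{Bra26} K. Braun. An exponential lower bound for the bit pigeonhole principle in resolution over parities. arXiv:2609.23015, 2026.
\bibitem{BEGY18} M. Braverman, K. Efremenko, R. Gelles and M. Yitayew. Optimal short-circuit resilient formulas. arXiv:1807.05014, 2018.
\bibitem{CFPS26} X. Chen, A. Fatehpuria, S. Patel and R. Servedio. Learning depth-3 circuits with polynomial savings. arXiv:2609.18166, 2026.
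\bibitem{CM03} N. Courtois and W. Meier. Algebraic attacks on stream ciphers with linear feedback. EUROCRYPT, 2003.
\bibitem{EKM17} A. Esser, R. K\"ubler and A. May. LPN decoded. CRYPTO, 2017.
\bibitem{GMR24} N. Golowich, A. Moitra and D. Rohatgi. On learning parities with dependent noise. arXiv:2404.11325, 2024.
\bibitem{HKSS12} L. Hellerstein, D. Kletenik, L. Sellie and R. Servedio. Tight bounds on proper equivalence query learning of DNF. COLT, 2012.
\bibitem{HS07} L. Hellerstein and R. Servedio. On PAC learning algorithms for rich Boolean function classes. {\em Theoret. Comput. Sci.} 384, 2007.
\bibitem{HSW90} D. Helmbold, R. Sloan and M. Warmuth. Learning nested differences of intersection-closed concept classes. {\em Machine Learning} 5, 1990.
\bibitem{Jac97} J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. {\em JCSS} 55, 1997.
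\bibitem{KKLMO20} V. Kabanets, S. Koroth, Z. Lu, D. Myrisiotis and I. Oliveira. Algorithms and lower bounds for de Morgan formulas of low-communication leaf gates. CCC, 2020. arXiv:2002.08533.
\bibitem{KKM12} A. Kalai, V. Kanade and Y. Mansour. Reliable agnostic learning. {\em JCSS} 78, 2012.
\bibitem{KMV08} A. Kalai, Y. Mansour and E. Verbin. On agnostic boosting and parity learning. STOC, 2008.
\bibitem{KT14} V. Kanade and J. Thaler. Distribution-independent reliable learning. COLT, 2014.
\bibitem{KV94} M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. {\em J. ACM} 41, 1994.
\bibitem{KS04} A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. {\em JCSS} 68, 2004.
\bibitem{NW15} Z. Nie and A. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. {\em J. Combin. Theory Ser. A} 134, 2015.
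\bibitem{Raz87} A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. {\em Math. Notes} 41, 1987.
\bibitem{Rei11} B. Reichardt. Reflections for quantum query algorithms. SODA, 2011.
\bibitem{She20} A. Sherstov. Algorithmic polynomials. {\em SIAM J. Comput.} 49, 2020.
\bibitem{Smo93} R. Smolensky. On representations by low-degree polynomials. FOCS, 1993.
\bibitem{Val84} L. Valiant. A theory of the learnable. {\em Comm. ACM} 27, 1984.
\bibitem{Val84b} L. Valiant. Short monotone formulae for the majority function. {\em J. Algorithms} 5, 1984.
\end{thebibliography}

\bigskip
\noindent{\LARGE\bf Appendices}
\appendix

\section{Learning models and LPN}\label{app:models}

In both learning models, the learner knows $n$ and the size parameters of the target class. It runs in time $t$ if it takes at most $t$ steps and each of its hypotheses can be evaluated in $t$ steps. It makes no membership queries.

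A {\em PAC} learner~\cite{Val84} receives independent examples $(x,f(x))$, where $x$ is drawn from an arbitrary unknown distribution. With probability at least $1-\delta$, it must output $h$ with $\Pr[h(x)\ne f(x)]\le\epsilon$. Our lower bounds take $\epsilon=\delta=1/10$.

An {\em EQ} learner~\cite{Ang88} repeatedly submits a hypothesis $h$. It is either told that $h$ equals $f$ on $\{0,1\}^n$, or given an arbitrary point where they differ. It must end with a correct hypothesis. An EQ learner also yields an online mistake-bound learner and a PAC learner, with polynomial overhead.

In $\LPN(m,\eta)$, an algorithm may request independent samples $(a,\beta)$, where $a$ is uniform in $\F^m$. In the first case, $\beta=\langle z,a\rangle+e$, where $z$ is a fixed uniformly random secret and $e=1$ with probability $\eta$. In the second case, $\beta$ is an independent uniform bit. The algorithm {\em solves} the problem if its acceptance probabilities in the two cases differ by at least $1/3$. The number of samples is limited only by the running time, and we allow the algorithm to toss coins of bias $\eta$.

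An advantage of $\zeta$ can be raised to $1/3$ with $O(\zeta^{-2})$ repetitions. In each repetition, choose a new uniform $z'$ and add $\langle z',a\rangle$ to every label. This makes the repetitions independent. Then compare the acceptance rate with the rate on self-generated uniform samples.

\section{Proofs}

\subsection{Proof of Fact~\ref{fact:shadow}}\label{app:shadow}

\begin{proof}
Write $x_I=\prod_{i\in I}x_i$. Put $J\prec I$ if $|J|<|I|$, or if $|J|=|I|$ and the largest element of their symmetric difference is in $I$. Call $I$ {\em standard} if, as a function on $S$, $x_I$ is not in the span of $\{x_J:J\prec I\}$. The number of standard sets of size at most $j$ is $\rk_j(S)$.

We claim that subsets of standard sets are standard. Suppose $x_I=\sum_{J\prec I}c_Jx_J$ on $S$, and let $i\notin I$. Then $x_{I\cup\{i\}}=\sum_{J\prec I}c_Jx_{J\cup\{i\}}$ on $S$. If $|J|<|I|$ or $i\in J$, then $J\cup\{i\}$ has fewer elements than $I\cup\{i\}$. Otherwise the two sets have equal size and the same symmetric difference as $J$ and $I$. In both cases $J\cup\{i\}\prec I\cup\{i\}$. So $I\cup\{i\}$ is not standard, which proves the claim.

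Let $a_j$ be the number of standard sets of size $j$. Each standard set of size $d$ contains $d$ standard sets of size $d-1$. Each set of size $d-1$ lies in $n-d+1$ sets of size $d$. Hence $da_d\le(n-d+1)a_{d-1}\le(n-d+1)\rk_{d-1}(S)$, and
\[
\rk_d(S)=\rk_{d-1}(S)+a_d\le\frac{n+1}d\rk_{d-1}(S).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

\begin{proof}
Since $\ln s\le m$, we have $k\ell\le m/4$, and so $k(\ell+1)\le m/2$. Choose $\ell+1$ disjoint $k$-element subsets of $\{1,\dots,m\}$, each uniformly among the coordinates not yet used. Form the $k$-term that has the equation $\prod_{i\in J}v_i=0$ for each chosen set $J$.

If $|v|\ge m-\ell$, then some chosen set contains no zero of $v$. So the term is always false on $v$.

Now fix $v$ with $|v|\le\ell$. At least $m/2$ coordinates are available for each choice. Given the earlier choices, the next set therefore lies within the ones of $v$ with probability at most $\xi=(2\ell/m)^k\le1/2$. By the definition of $\ell$,
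\[
4\ell\xi=\frac{2(2\ell)^{k+1}}{m^k}\le\frac{2\ln s}{(2k)^{k+1}}\le\frac{\ln s}2 .
\]
So the term is true on $v$ with probability at least $(1-\xi)^{\ell+1}\ge e^{-4\ell\xi}\ge s^{-1/2}$.

Let $g$ be the disjunction of $s$ independent terms of this kind. Then $g(v)=0$ with probability at most $e^{-\sqrt s}\le e^{-m}$. There are at most $2^m$ choices of $v$, so some choice of $g$ is true on all $v$ with $|v|\le\ell$.
\end{proof}

\end{document}
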